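\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\xF}{\mathcal{F}}
\newcommand{\xE}{\mathcal{E}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Minimax Regret of Stochastic Water-Filling over MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that does not know its fading distribution has to learn how to allocate power, and it loses rate while it learns. We determine this loss for the matrix form of water-filling, in which a transmitter with $N$ antennas chooses an input covariance for a receiver with $M$ antennas and sees each channel matrix only after using it. A covariance has about $N^2$ real parameters, and the usual price of learning a parameter is $\frac12\ln n$ nats over $n$ slots. We prove that the price here is $M$ times larger. For large $N$, every $M\le N^{1-\eps}$, and every $n$ above a polynomial in $N$, the minimax regret is $(1\pm\eps)\frac12MN^2\ln n$. For square arrays it is $N^{3-o(1)}\ln n$, and coming within a small $\delta$ of the ergodic capacity takes $N^{3-o(1)}/\delta$ channel samples. The upper bound is attained by solving one convex program per slot. The lower bound rests on a new algebraic construction: a space containing almost all dimensions of the $d\times d$ matrices, in which every coordinate can be read off as a scalar compression of rank $d^{1-\eps}$.
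\end{abstract}

\section{Introduction}

Water-filling tells a transmitter how to spend a power budget on a channel that it knows. Gai and Krishnamachari~\cite{GK} asked how much rate is lost when the channel is random, its distribution is unknown, and power must be committed before the current gains are seen. They measured the loss by the regret against a genie that knows the distribution. For parallel channels and discrete power levels they gave bounds that are logarithmic in time and polynomial in the number of channels, with constants that depend on the gap between the two best allocations.

We study the true size of this loss for a general linear Gaussian channel. The link is a random $M\times N$ matrix $H$ with $M\le N$. The transmitter chooses a covariance $Q$, which specifies both the signaling directions and their powers, and obtains the rate $\ln\det(I+HQH^\dagger)$~\cite{Telatar}. Parallel channels correspond to diagonal $H$.

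There is a natural guess. In universal compression and portfolio selection, each unknown parameter costs $\frac12\ln n$ over $n$ slots~\cite{Rissanen,OC}, which suggests a regret of $\frac12N^2\ln n$. Generic online learning bounds are larger by a factor of order $M$. For square arrays, the question is therefore whether learning has a quadratic or a cubic cost in the number of antennas.

We show that the exponent is three. Our main result, Theorem~\ref{thm:main}, identifies the minimax regret as
\[
(1\pm\eps)\,\tfrac12\,MN^2\ln n
\]
for all large $N$, all $M\le N^{1-\eps}$ and all $n\ge N^{C(\eps)}$. It also determines, to within a factor of about two, the rate lost after training on $n$ samples. For $M=N$, Theorem~\ref{thm:square} gives a coefficient of at least $N^3\exp(-O(\sqrt{\ln N}))$. The lower bounds hold even if $\|H\|\le1$ and $H$ takes only $O(N^2)$ values, all known in advance.

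We first present two matrix water-filling policies. MWF1 is efficient and is meant for i.i.d.\ fading, while MWF2 handles arbitrary channel sequences. We then turn to the main work, the lower bound. It requires a fading law under which almost all of the $N^2$ parameters of $Q$ are learned separately, one bit at a time, although an error in any one of them is paid for on $M$ streams at once.

\section{Related Work}

Mertikopoulos and Belmega~\cite{MB} and Yu and Neely~\cite{YN} study online covariance selection without distribution knowledge. Our model is the delayed channel information model of~\cite{YN} with exact feedback. Their first-order methods give regret of order $\sqrt n$. Since $\det^{1/M}$ is concave, exponential weights~\cite{HAK} gives $O(MN^2\ln n)$. What has been missing is a lower bound to match.

For $M=1$ the problem is a case of online learning of quantum states with logarithmic loss, where the regret is $O(N^2\ln n)$~\cite{ZAK}. For that problem, Li and Tseng~\cite{LT} showed that the exponent $2$ is optimal, and a lower bound of $\frac12(N^2-1)\ln n-O_N(1)$ is reported in~\cite{LAIF}. These results agree with the parameter count.

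The closest work is that of Asadollahi and Ostrovskii~\cite{AO} on online D-optimal design. In our notation, their reward is $\ln\det(HQH^\dagger)$ with $Q$ restricted to be \emph{diagonal}. They showed that the rank can multiply the parameter count: for $M\le N/2$, the coefficient of $\ln n$ is $MN$ up to a factor $\exp(O(\sqrt{\ln M}))$, or $O(\sqrt{\ln N})$ when $M<\sqrt N$. Our policies are matrix counterparts of the log-barrier and tempered posterior policies that they analyze. Our lower bound, like theirs, passes through prediction under logarithmic loss. Their hard instances, which come from Hadamard matrices and Behrend's construction, cannot decide our question. Commuting Hermitian matrices span at most $N$ dimensions, so the resulting coefficient never exceeds the order $N^2$. We know of no earlier lower bound above that order. Our construction is noncommutative, and for $M\le N^{1-\eps}$ it gives the leading constant as well.

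The construction can be viewed as a subspace version of the induced matchings of Ruzsa and Szemer\'edi~\cite{RS}, and its defining equation resembles the Knill--Laflamme condition~\cite{KL}. One step uses the quantum Gilbert--Varshamov argument~\cite{CRSS}.

\section{Problem Formulation}

Let $N\ge2$ and $1\le M\le N$. The case $M>N$ reduces to $M=N$ on replacing $H$ by $(H^\dagger H)^{1/2}$. The channel matrices $H_1,H_2,\ldots\in\C^{M\times N}$ are i.i.d.\ with an unknown law $\mu$. We require only that $\E\ln(1+\|H_1\|)<\infty$, where $\|\cdot\|$ is the operator norm. For a power budget $P>0$, the feasible set and the rate are
\begin{align*}
\xF&=\{Q\in\C^{N\times N}:Q\succeq0,\ \tr Q\le P\},\\
R(Q,H)&=\ln\det(I+HQH^\dagger).
\end{align*}
Let $Q^*$ maximize $\E R(Q,H_1)$ over $\xF$. The rate is increasing in $Q$, so we may take $\tr Q^*=P$. The gap of a covariance $Q$ to the ergodic capacity is
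\[
\Delta(Q)=\E_{H\sim\mu}[R(Q^*,H)-R(Q,H)].
\]

A policy $\pi$ chooses $Q_t\in\xF$ from $H_1,\ldots,H_{t-1}$, possibly at random. Its regret is
\[
\Reg^\pi(n)=\sum_{t=1}^n\E\,\Delta(Q_t).
\]
We consider two measures of the cost of learning, the minimax regret and the minimax gap after $n$ training samples:
\begin{align*}
\Reg^*_{M,N}(n)&=\inf_\pi\sup_\mu\Reg^\pi(n),\\
\Delta^*_{M,N}(n)&=\inf_\pi\sup_\mu\E\,\Delta(Q_{n+1}).
\end{align*}

In~\cite{GK}, only channels that receive power are observed. Both of our policies always play $Q_t\succ0$, so our results are the same if only the restriction of $H_t$ to the range of $Q_t$ is observed.

\section{Online Learning for I.I.D.\ Fading}

\subsection{Policy Design}

MWF1, given in Algorithm~\ref{alg:1}, maximizes the total rate on the past channels plus a barrier that keeps some power in every direction. It needs neither the horizon nor a bound on the gains.

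\begin{algorithm}[ht]
\caption{Matrix Water-Filling: MWF1}\label{alg:1}
\begin{algorithmic}[1]
\State $\alpha:=16MN^{2/3}$;
\For{$t=1,2,\ldots$}
\State Play the $Q\succ0$ of trace $P$ that maximizes
\[
\textstyle\sum_{j<t}R(Q,H_j)+\alpha\ln\det Q;
\]
\State Observe $H_t$;
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of regret}

We use the following standard facts.

\begin{lemma}[{\cite[Sec.~4.1 and Thm.~4.1.13]{Nesterov}}]\label{lem:sc}
The function $-\ln\det$ is standard self-concordant. This property is preserved by affine substitutions, sums, and multiplication by constants $\alpha\ge1$. Let $L$ be standard self-concordant, with gradient $g$ and Hessian $W\succ0$ at $x$, and suppose that $\lambda=(g^TW^{-1}g)^{1/2}<1$. Then its minimizer $x^*$ satisfies
\[
\|x^*-x\|_W\le\frac{\lambda}{1-\lambda},\quad L(x)-L(x^*)\ge\lambda-\ln(1+\lambda).
\]
\end{lemma}

\begin{theorem}\label{thm:mwf1}
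For every $\mu$, $P>0$ and $n\ge1$, MWF1 satisfies
\begin{align*}
\Reg^\pi(n)&\le\bigl(\tfrac12+18N^{-1/3}\bigr)MN^2(1+\ln n),\\
\E\,\Delta(Q_{n+1})&\le\bigl(1+17N^{-1/3}\bigr)\frac{MN^2}{n+1}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
The proof is a leave-one-out argument in the manner of~\cite{KorenLevy}, in three steps. Put $\eta=N^{-1/3}/4$, so that $\alpha=M/\eta^2$. Let
\[
\ell_t=-R(\cdot,H_t),\qquad L_t=\textstyle\sum_{j\le t}\ell_j-\alpha\ln\det.
\]
Let $S_t$ be the unique minimizer of $L_t$ on $\{Q\succ0:\tr Q=P\}$. Then $Q_t=S_{t-1}$ and $S_0=(P/N)I$. All derivatives are taken on the real space of traceless Hermitian matrices.

\textit{(1) The influence of one sample.}
For $Q\succ0$, the matrix $G=H_t^\dagger(I+H_tQH_t^\dagger)^{-1}H_t$ has rank at most $M$ and satisfies $0\preceq G\preceq Q^{-1}$. Also,
\begin{equation}\label{eq:increment}
\ell_t(Q+Z)-\ell_t(Q)=-\ln\det(I+G^{1/2}ZG^{1/2}).
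\end{equation}
The first two derivatives of $\ell_t$ along $Z$ are thus $-\tr GZ$ and $\tr GZGZ$. By Cauchy--Schwarz and $G\preceq Q^{-1}$,
\begin{equation}\label{eq:cs}
(\tr GZ)^2\le M\tr GZGZ\le M\tr Q^{-1}ZQ^{-1}Z.
\end{equation}

Fix $t$. At the point $S_t$, let $g_j$ and $W_j$ be the gradient and Hessian of $\ell_j$, and let $W$ and $W'$ be the Hessians of $L_t$ and $L_{t-1}$. By (\ref{eq:cs}), $g_jg_j^T\preceq MW_j$ and $W_t\preceq W'/\alpha$. The gradient of $L_{t-1}$ at $S_t$ is $-g_t$. The quantity $\lambda^2=g_t^TW'^{-1}g_t$ satisfies
\[
\lambda\le\eta,\qquad\lambda^2\le(1+\eta^2)\,g_t^TW^{-1}g_t .
\]
Moreover,
\begin{equation}\label{eq:trace}
\sum_{j\le t}g_j^TW^{-1}g_j\le M\tr\Bigl(W^{-1}\sum_{j\le t}W_j\Bigr)\le MN^2.
\end{equation}
Since $S_t$ is a symmetric function of $H_1,\ldots,H_t$, the $t$ terms on the left have equal expectations. Hence $\E\lambda^2\le(1+\eta^2)MN^2/t$.

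\textit{(2) The cost of one update.}
Let $Z=S_{t-1}-S_t$. Lemma~\ref{lem:sc} gives $\|Z\|_{W'}\le\lambda/(1-\lambda)$, and so $\|Z\|_{W_t}\le\eta\lambda/(1-\lambda)\le\frac12$. Using $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$ in (\ref{eq:increment}), we obtain
\begin{align*}
\xi_t&:=\ell_t(S_{t-1})-\ell_t(S_t)\\
&\le\frac{\lambda^2}{1-\lambda}+\frac{\eta^2\lambda^2}{(1-\lambda)^2}\le(1+2\eta)\lambda^2 .
\end{align*}
Lemma~\ref{lem:sc} also gives $L_{t-1}(S_t)-L_{t-1}(S_{t-1})\ge(\frac12-\frac\eta3)\lambda^2$. Subtracting,
\[
\chi_t:=L_t(S_{t-1})-L_t(S_t)\le\bigl(\tfrac12+\tfrac{7\eta}3\bigr)\lambda^2 .
\]
Step (1) and $\eta\le\frac14$ now yield
\begin{equation}\label{eq:step}
\E\xi_t\le(1+3\eta)\frac{MN^2}t,\quad\E\chi_t\le\bigl(\tfrac12+3\eta\bigr)\frac{MN^2}t .
\end{equation}

\textit{(3) The two bounds.}
By telescoping,
\[
\sum_{t\le n}\ell_t(S_{t-1})=L_n(S_n)-L_0(S_0)+\sum_{t\le n}\chi_t .
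\]
Let $Q'=(nQ^*+S_0)/(n+1)$. Then $L_n(S_n)\le L_n(Q')$, $\ell_t(Q')\le\ell_t(Q^*)+M/n$, and $Q'\succeq S_0/(n+1)$. Therefore
\[
\Reg^\pi(n)\le M+\alpha N\ln(n+1)+\sum_{t\le n}\E\chi_t,
\]
and the first bound follows from (\ref{eq:step}).

For the second, take $t=n+1$. Convexity and the optimality of $S_t$ give
\[
\sum_{j\le t}\bigl(\ell_j(S_t)-\ell_j(Q^*)\bigr)\le\alpha\tr\bigl(S_t^{-1}(S_t-Q^*)\bigr)\le\alpha N.
\]
By symmetry, $\E[\ell_t(S_t)-\ell_t(Q^*)]\le\alpha N/t$. Thus $\E\Delta(Q_t)\le\E\xi_t+\alpha N/t$, and (\ref{eq:step}) finishes the proof.
\end{IEEEproof}

\begin{remark}
For parallel channels and diagonal $Q$, the Hessian of $\ell_j$ on $\mathbb{R}^N$ is diagonal, and its entries are the squared entries of the gradient. The left side of (\ref{eq:trace}) is then at most $N$, even for channels of full rank. One might expect the factor $M$ in (\ref{eq:trace}) to be removable in general. Section~\ref{sec:lower} shows that it is not.
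\end{remark}

\section{Online Learning for Arbitrary Channel Sequences}

\subsection{Policy Design}

Identify the complex lower triangular $N\times N$ matrices $T$, under the Frobenius norm, with $\C^K$ for $K=N(N+1)/2$. Let $\omega$ be the uniform probability measure on the unit sphere of this space. Put $\Phi_0=1$ and
\[
\Phi_t(T)=\prod_{j\le t}\det\bigl(\|T\|_F^2I+PH_jTT^\dagger H_j^\dagger\bigr)^{1/M}.
\]
In slot $t$, MWF2 plays
\[
Q_t=P\int TT^\dagger\,\Phi_{t-1}\,d\omega\Big/\int\Phi_{t-1}\,d\omega .
\]
This is exponential weights with a prior on the Cholesky factor, a choice that produces the constant $\frac12$. We make no claim of computational efficiency for it.

\subsection{Analysis of regret}

\begin{theorem}\label{thm:mwf2}
For every sequence $H_1,\ldots,H_n$ and every $Q\in\xF$, MWF2 satisfies
\[
\sum_{t\le n}\bigl(R(Q,H_t)-R(Q_t,H_t)\bigr)\le\frac{MN(N+1)}2\ln(n+1).
\]
\end{theorem}

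\begin{IEEEproof}
By the concavity of $\det^{1/M}$ and Jensen's inequality, $\exp(R(Q_t,H_t)/M)\ge\int\Phi_t\,d\omega/\int\Phi_{t-1}\,d\omega$. The total rate of MWF2 is therefore at least $M\ln\int\Phi_n\,d\omega$.

Each matrix in the definition of $\Phi_n$ equals $E(T)E(T)^\dagger$ for a rectangular matrix $E(T)$ that is complex linear in $T$. By Cauchy--Binet, its determinant is a sum of squared moduli of polynomials in $T$. Hence $\ln\Phi_n$ and $\Phi_n$ are plurisubharmonic.

We may assume that $Q=PT_0T_0^\dagger$ with $T_0$ on the sphere. Write $T=\zeta T_0+T_\perp$ with $T_\perp$ orthogonal to $T_0$. Rotating the phase of $T_\perp$ preserves $\omega$. The mean of $\Phi_n$ over this rotation is at least $\Phi_n(\zeta T_0)=|\zeta|^{2n}\Phi_n(T_0)$. Since $|\zeta|^2$ has the $\mathrm{Beta}(1,K-1)$ law,
\[
\int\Phi_n\,d\omega\ge\binom{n+K-1}{K-1}^{-1}\Phi_n(T_0)\ge\frac{\Phi_n(T_0)}{(n+1)^K}.
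\]
Finally, $M\ln\Phi_n(T_0)=\sum_{t\le n}R(Q,H_t)$.
\end{IEEEproof}

\section{A Lower Bound for All Policies}\label{sec:lower}

\subsection{Channel Design}

Call a matrix $A$ an isometry if $A^\dagger A=I$. A \emph{$(d,r,m,\Gamma)$-system} consists of matrices $X_1,\ldots,X_m\in\C^{d\times d}$ of norm at most $\Gamma$ and isometries $A_i,B_i\in\C^{d\times r}$ such that
\begin{equation}\label{eq:system}
A_i^\dagger X_jB_i=\delta_{ij}I_r\qquad(1\le i,j\le m).
\end{equation}
Thus the pair $(A_i,B_i)$ compresses $\sum_jx_jX_j$ to $x_iI_r$. Necessarily $m\le d^2$ and $\Gamma\ge1$. We can lower $r$ by deleting columns.

The regret that a system forces will be proportional to $mr$. If the columns of all $A_i$ and $B_i$ are coordinate vectors, then (\ref{eq:system}) yields $m$ edge-disjoint matchings of size $r$ in a $d\times d$ bipartite graph, so $mr\le d^2$. General subspaces allow far more.

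\begin{theorem}\label{thm:system}
For every $\eps\in(0,1)$ there are an integer $q\ge2$ and a constant $c$ such that, for all large $k$ and $d=q^k$, there is a $(d,r,m,c^k)$-system with
\[
r\ge d^{1-\eps},\qquad m\ge(1-\eps)d^2 .
\]
\end{theorem}

We first build a triangular version of fixed size.

\begin{lemma}\label{lem:base}
For every $\eps\in(0,1)$ there are an integer $q\ge2$, matrices $X_1,\ldots,X_{q^2}\in\C^{q\times q}$, and isometries $A_i,B_i\in\C^{q\times r_i}$, with each $r_i\in\{1,2,4,\ldots\}$, such that:
\begin{enumerate}
\item[(a)] $A_i^\dagger X_jB_i$ is zero for $j<i$, is the identity for $j=i$, and has trace zero for $j>i$;
\item[(b)] $q^{-2}\sum_i\ln r_i\ge(1-\eps)\ln q$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The idea is that an operator acting on $e$ particles has only one way to move $e$ particles from a state $v$ to an orthogonal state $u$, and it must then leave all the other particles alone. We proceed in four steps.

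\textit{(1) A filtration.}
Fix integers $\nu\ge3$ and $f\ge0$, and let $q_e=\binom{e+\nu-1}{\nu-1}$, with $q_{-1}=0$. Identify $\C^q$, $q=q_f$, with the space of symmetric tensors in $(\C^\nu)^{\otimes f}$, and let $\Pi$ be the orthogonal projection onto that space. For $0\le e\le f$, let $\xE_e$ consist of the operators on $\C^q$ of the form
\[
X=\Pi\,(Y\otimes I^{\otimes(f-e)}),
\]
where $Y$ is any operator on $(\C^\nu)^{\otimes e}$. Put $\xE_{-1}=\{0\}$.

Associate with each operator $X$ on $\C^q$ the polynomial $\sigma_X(x,y)=(x^{\otimes f})^TXy^{\otimes f}$. The tensors $y^{\otimes f}$ span $\C^q$, so this map is injective. By a dimension count it is a bijection onto the polynomials of bidegree $(f,f)$. For $X$ as in the display,
\[
\sigma_X(x,y)=\sigma_Y(x,y)\,(x^Ty)^{f-e},
\]
where $\sigma_Y=(x^{\otimes e})^TYy^{\otimes e}$ ranges over all polynomials of bidegree $(e,e)$. So $X\in\xE_e$ exactly when $(x^Ty)^{f-e}$ divides $\sigma_X$. It follows that $\xE_{e-1}\subset\xE_e$, that $\dim\xE_e=q_e^2$, and that $\xE_f=\C^{q\times q}$.

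\textit{(2) Pairs of level $e$.}
Let $u,v\in\C^\nu$ be orthonormal. The symmetric tensors of order $f-e$ over $\{u,v\}^\perp$ form a space of dimension $\binom{f-e+\nu-3}{\nu-3}$. Let $\rho_e$ be the largest power of two not exceeding this number, and choose a subspace of dimension $\rho_e$. For $g$ in this subspace, define
\begin{align*}
Ag&=\tbinom fe^{-1/2}\textstyle\sum_{|S|=e}u^{\otimes S}\otimes g,\\
Bg&=\tbinom fe^{-1/2}\textstyle\sum_{|S|=e}v^{\otimes S}\otimes g .
\end{align*}
Here $S\subset\{1,\ldots,f\}$ lists the positions that hold $u$ or $v$, and $g$ occupies the rest. The terms of each sum are orthogonal, so $A$ and $B$ are isometries into $\C^q$. We call $(A,B)$ a pair of level $e$.

Let $X=\Pi(Y\otimes I)\in\xE_e$, and expand $\langle Ag',XBg\rangle$ as a sum over sets $S$ on the left and $S'$ on the right. If $S$ contains a position greater than $e$, the term vanishes: the operator is the identity there, the left factor is $u$, and the right factor lies in $u^\perp$. The same holds for $S'$, with $v$ in place of $u$. Only $S=S'=\{1,\ldots,e\}$ remains, and so
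\begin{equation}\label{eq:scalar}
A^\dagger XB=\tbinom fe^{-1}\sigma_Y(\bar u,v)\,I\qquad(X\in\xE_e).
\end{equation}

If $X\in\xE_{e-1}$, then $x^Ty$ divides $\sigma_Y$, and the scalar in (\ref{eq:scalar}) is zero. Conversely, suppose that it is zero for all orthonormal $u,v$. By homogeneity, $\sigma_Y$ vanishes on the quadric $x^Ty=0$. The polynomial $x^Ty$ is irreducible, so it divides $\sigma_Y$ by the Nullstellensatz, and $X\in\xE_{e-1}$. The scalars in (\ref{eq:scalar}), as functionals of $X$, therefore span the dual of $\xE_e/\xE_{e-1}$.

\textit{(3) The dual basis.}
For each $e$, select $q_e^2-q_{e-1}^2$ pairs of level $e$ whose functionals form a basis of this dual. List all $q^2$ selected pairs $(A_i,B_i)$ in order of nondecreasing level. Let $r_i$ be the number of columns of $A_i$, and put $\psi_i(X)=r_i^{-1}\tr(A_i^\dagger XB_i)$ for $X\in\C^{q\times q}$.

If $X\in\xE_e\setminus\xE_{e-1}$, then some $\psi_i$ of level $e$ is nonzero at $X$. Hence the $\psi_i$ form a basis of the dual of $\C^{q\times q}$. Define $X_j$ by $\psi_i(X_j)=\delta_{ij}$. Since only $\psi_j$ is nonzero at $X_j$, the same observation shows that $X_j\in\xE_e$, where $e$ is the level of $j$. By (\ref{eq:scalar}),
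\begin{equation}\label{eq:level}
A_i^\dagger X_jB_i=\delta_{ij}I\quad\text{if }\mathrm{level}(j)\le\mathrm{level}(i).
\end{equation}
This covers all $j\le i$. For $j>i$ the trace is $r_i\psi_i(X_j)=0$, which proves (a).

\textit{(4) The ranks.}
Fix $\nu$ and $\delta\in(0,1)$, and let $f\to\infty$. Then $q=\Theta(f^{\nu-1})$. The fraction of indices of level at most $(1-\delta)f$ tends to $(1-\delta)^{2(\nu-1)}$, and each of them has $r_i=\Omega(f^{\nu-3})$. Thus
\[
\liminf_{f\to\infty}\frac{\sum_i\ln r_i}{q^2\ln q}\ge(1-\delta)^{2(\nu-1)}\,\frac{\nu-3}{\nu-1}.
\]
Taking $\nu$ large, then $\delta$ small, and then $f$ large gives (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:system}]
We take a tensor power, in which the unwanted terms affect only a few factors, and then remove those terms with a code.

\textit{(1) Typical words.}
Apply Lemma~\ref{lem:base} with $\eps/2$, and let $c=\max_j\|X_j\|$. For a word $J=(j_1,\ldots,j_k)\in\{1,\ldots,q^2\}^k$, put $X_J=\bigotimes_sX_{j_s}$, and define $A_J$ and $B_J$ likewise. Let $r_J=\prod_sr_{j_s}$. Then $\|X_J\|\le c^k$ and $A_J^\dagger X_JB_J=I$. Call $J$ typical if
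\[
\Bigl|\sum_sj_s-\frac{k(q^2+1)}2\Bigr|\le k^{2/3}\quad\text{and}\quad r_J\ge d^{1-2\eps/3}.
\]
By (b) and Chebyshev's inequality, the fraction of typical words tends to one as $k\to\infty$.

\textit{(2) The cross terms.}
Fix a typical $J$, and let $J'\ne J$ be typical. By (a), the matrix
\begin{equation}\label{eq:cross}
A_J^\dagger X_{J'}B_J=\bigotimes_sA_{j_s}^\dagger X_{j'_s}B_{j_s}
\end{equation}
is zero unless $j'_s\ge j_s$ for every $s$. In that case the two words differ in at most $w=\lfloor2k^{2/3}\rfloor$ positions, because their sums differ by at most $w$. The factor in (\ref{eq:cross}) is traceless where they differ and is the identity elsewhere.

Regard the $s$th factor as acting on $\log_2r_{j_s}$ qubits, for a total of $a=\log_2r_J$ qubits. Then (\ref{eq:cross}) lies in the span of the set $\mathcal{P}$ of non-identity Pauli strings that act on at most $w$ of the $k$ factors. This set does not depend on $J'$, and $|\mathcal{P}|\le(kq^2)^w$.

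\textit{(3) Removing the cross terms.}
We use the argument of~\cite{CRSS}. Let $h=\lfloor w\log_2(kq^2)\rfloor+1$. Then $h=o(k)$, so $h\le a$ for large $k$. Identify Pauli strings with vectors of the symplectic space $\mathbb{F}_2^{2a}$, and let $U$ be a uniformly random isotropic subspace of dimension $h$. The symplectic group is transitive on nonzero vectors. Each nonzero vector therefore lies in $U^\perp$ with probability
\[
\frac{2^{2a-h}-1}{2^{2a}-1}\le2^{-h}.
\]
As $|\mathcal{P}|<2^h$, some $U$ has $U^\perp\cap\mathcal{P}=\emptyset$.

A basis of this $U$ gives $h$ independent commuting Hermitian Pauli strings, and every $E\in\mathcal{P}$ anticommutes with at least one of them. Let $C_J$ be an isometry onto their joint $+1$ eigenspace, which has dimension $2^{-h}r_J$. Anticommutation gives $C_J^\dagger EC_J=-C_J^\dagger EC_J$, so $C_J^\dagger EC_J=0$ for all $E\in\mathcal{P}$. Consequently, for all typical $J$ and $J'$,
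\[
(A_JC_J)^\dagger X_{J'}(B_JC_J)=\delta_{JJ'}I .
\]
For large $k$ we have $2^{-h}r_J\ge d^{1-\eps}$. Keeping $\lceil d^{1-\eps}\rceil$ columns of each $C_J$ gives the required system.
\end{IEEEproof}

\subsection{Analysis of regret}

We now turn a system into a family of fading laws. The statistical tool is the following inequality.

\begin{lemma}[van Trees inequality~\cite{GL}]\label{lem:vt}
Let $\theta$ have density $\tau^{-1}\cos^2(\pi\theta/2\tau)$ on $[-\tau,\tau]$. Suppose that the data take finitely many values, with probabilities that are positive and smooth in $\theta$, and have Fisher information at most $\mathcal{I}$. Then every estimator $\hat\theta$, randomized or not, has $\E(\hat\theta-\theta)^2\ge(\mathcal{I}+\pi^2/\tau^2)^{-1}$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Suppose that a $(d,r,m,\Gamma)$-system exists with $r\le M$. Let $b\ge2$ be an integer with $bd\le N$, and let $P\ge1$. Put $D=b(b-1)m$ and $n_0=40\Gamma^2N^9$. Then for all $n\ge0$,
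\begin{align*}
\Delta^*_{M,N}(n)&\ge(1-N^{-2})\,\frac{rD}{2(n+n_0)},\\
\Reg^*_{M,N}(n)&\ge(1-N^{-2})\,\frac{rD}2\,\ln\Bigl(1+\frac n{n_0}\Bigr).
\end{align*}
Both bounds hold already for laws on a known set of at most $2N^2+N$ matrices of norm one.
\end{theorem}

\begin{IEEEproof}
We define the channels, then their probabilities, then relate the gap to an estimation error, and finally bound that error.

\textit{(1) The channels.}
Split the coordinates of $\C^N$ into $b$ blocks of size $d$ and one block for any that remain. There are $D\le N^2$ indices $l=(a,a',j,\kappa)$ with $1\le a<a'\le b$, $1\le j\le m$ and $\kappa\in\{1,\sqrt{-1}\}$. Let $Z_l$ be the traceless Hermitian matrix with $\kappa X_j$ in block $(a,a')$, the adjoint in block $(a',a)$, and zeros elsewhere. Let $V_l^\pm\in\C^{N\times r}$ be the isometry with $A_j/\sqrt2$ in block $a$, with $\pm\bar\kappa B_j/\sqrt2$ in block $a'$, and with zeros elsewhere. Then $\|Z_l\|\le\Gamma$ and
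\begin{equation}\label{eq:herm}
(V_l^\pm)^\dagger Z_{l'}V_l^\pm=\pm\delta_{ll'}I_r .
\end{equation}
Indeed, the left side is zero if the pairs of blocks differ. Otherwise it equals $\pm\mathrm{Re}(\kappa'\bar\kappa)\delta_{jj'}I_r$ by (\ref{eq:system}).

Give each $V=V_l^\pm$ the weight $w_V=1/(2D)$. The matrix $G=\sum w_VVV^\dagger$ satisfies $0\preceq G\preceq I$ and $\tr G=r$. It is block diagonal, because the two signs cancel off the diagonal. So $I-G=\sum_i\gamma_iu_iu_i^\dagger$, with at most $N$ terms, $\gamma_i>0$, and unit vectors $u_i$ each supported in one block. Note that $u_i^\dagger Z_lu_i=0$. Add each $u_i$ to the list as an isometry with one column and weight $\gamma_i$. Over the full list,
\begin{equation}\label{eq:frame}
\sum_Vw_VVV^\dagger=I,\qquad\sum_Vw_V=1+N-r=:\frac1p .
\end{equation}
Let $r_V$ be the number of columns of $V$. The channel matrix $H_V$ is $V^\dagger$, padded with zero rows.

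\textit{(2) The fading laws.}
Let $\tau=1/(2\Gamma N^3)$ and $\theta\in[-\tau,\tau]^D$. Put $y_V=1\pm\theta_l$ for $V=V_l^\pm$, and $y_V=1$ for $V=u_i$. The law $\mu_\theta$ draws $V$ with probability $pw_Vy_V$. We reveal which entry of the list was drawn, which can only help the policy.

Let $s=1+P/N$ and
\[
Q_\theta=\frac PNI+s\sum_l\theta_lZ_l .
\]
The second term has norm at most $s/(2N)\le P/N$, so $Q_\theta\in\xF$. By (\ref{eq:herm}) and $u_i^\dagger Z_lu_i=0$, we have $I+V^\dagger Q_\theta V=sy_VI$ for every $V$. Hence $R(Q_\theta,H_V)=r_V\ln(sy_V)$.

\textit{(3) Every covariance yields an estimate of $\theta$.}
Take any $Q\in\xF$, and put
\[
z_V=\bigl(1+r_V^{-1}\tr V^\dagger QV\bigr)/s .
\]
The AM--GM inequality gives $R(Q,H_V)\le r_V\ln(sz_V)$. By (\ref{eq:frame}),
\[
\sum_Vw_Vr_Vz_V=\frac{N+\tr Q}s\le N=\sum_Vw_Vr_Vy_V .
\]
Comparing $Q$ with $Q_\theta$, we find that under $\mu_\theta$,
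\[
\Delta(Q)\ge p\sum_Vw_Vr_V\Bigl(y_V\ln\frac{y_V}{z_V}-y_V+z_V\Bigr).
\]
Each bracket is nonnegative, so we may discard those of the $u_i$. For each $l$, write $z_{V_l^\pm}=\bar z_l(1\pm\hat\theta_l)$ with $\bar z_l>0$. This defines $\hat\theta_l$ as a function of $Q$ alone. The two brackets of index $l$ add up to
\[
\sum_\pm(1\pm\theta_l)\ln\frac{1\pm\theta_l}{1\pm\hat\theta_l}+2(\bar z_l-1-\ln\bar z_l),
\]
which is at least $(\hat\theta_l-\theta_l)^2$ by Pinsker's inequality. Therefore
\begin{equation}\label{eq:est}
\Delta(Q)\ge\frac{pr}{2D}\sum_l(\hat\theta_l-\theta_l)^2 .
\end{equation}

\textit{(4) The estimation error.}
Draw the $\theta_l$ independently from the density in Lemma~\ref{lem:vt}. One sample carries Fisher information $p/(D(1-\theta_l^2))$ about $\theta_l$. Take $Q=Q_{n+1}$ and apply Lemma~\ref{lem:vt} conditionally on the other coordinates:
\[
\E(\hat\theta_l-\theta_l)^2\ge\frac{(1-\tau^2)D/p}{n+\pi^2D/(p\tau^2)}.
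\]
Since $D\le N^2$ and $1/p\le N$, we have $\pi^2D/(p\tau^2)\le n_0$. By (\ref{eq:est}), the average of $\E\Delta(Q_{n+1})$ over $\theta$ is at least $(1-\tau^2)rD/(2(n+n_0))$. This proves the first bound. The prior does not depend on $n$, so we may sum over slots and use $\sum_{t=0}^{n-1}(t+n_0)^{-1}\ge\ln(1+n/n_0)$ to obtain the second.
\end{IEEEproof}

\section{Applications to Minimax Regret and Training Length}

\subsection{Arrays with $M\le N^{1-\eps}$}

\begin{theorem}[Main theorem]\label{thm:main}
For every $\eps\in(0,1)$ there are constants $C$ and $N_0$ such that, for all $N\ge N_0$, $1\le M\le N^{1-\eps}$, $P\ge1$ and $n\ge N^C$,
\begin{gather*}
1-\eps\le\frac{\Reg^*_{M,N}(n)}{\frac12MN^2\ln n}\le1+\eps,\\
(1-\eps)\frac{MN^2}{2n}\le\Delta^*_{M,N}(n)\le(1+\eps)\frac{MN^2}n .
\end{gather*}
\end{theorem}

\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{thm:mwf1}. For the lower bounds, apply Theorem~\ref{thm:system} with $\eps/4$, and take the largest $k$ with $d=q^k\le N^{1-\eps/2}$. For large $N$,
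\[
r\ge d^{1-\eps/4}\ge N^{1-3\eps/4}/q\ge M,
\]
so we may delete columns until $r=M$. With $b=\lfloor N/d\rfloor$,
\[
D\ge(1-\eps/4)(N-2d)^2=(1-\eps/4-o(1))N^2 .
\]
Since $\Gamma=c^k\le N^{\ln c/\ln q}$, we have $n_0\le N^{C'}$ for some $C'$ that depends only on $\eps$. Take $C=4C'/\eps$. For $n\ge N^C$ we then have $\ln(n/n_0)\ge(1-\eps/4)\ln n$ and $n_0/n=o(1)$. Theorem~\ref{thm:lower} gives both claims.
\end{IEEEproof}

\begin{remark}
The same estimate holds for the minimax regret on arbitrary channel sequences, measured against the best fixed covariance in hindsight. Theorem~\ref{thm:mwf2} gives the upper bound. The lower bound carries over because the best covariance in hindsight earns at least as much as $Q^*$. To first order, then, the i.i.d.\ assumption does not reduce the worst-case cost of learning.
\end{remark}

\subsection{Square Arrays}

Adding zero rows to $H$ shows that both minimax quantities are nondecreasing in $M$. Theorem~\ref{thm:main} thus gives $\Reg^*_{M,N}(n)=\Omega(M^{1-\eps}N^2\ln n)$ for every $M\le N$ and $n\ge N^C$. In particular, the regret of a square array is $\Omega(N^{3-\eps}\ln n)$ at polynomial horizons. For long horizons we can be more precise.

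\begin{theorem}\label{thm:square}
There is an absolute constant $c_0$ such that, for all $N\ge2$ and $P\ge1$, both
\[
\liminf_{n\to\infty}\frac{\Reg^*_{N,N}(n)}{\ln n}\quad\text{and}\quad\liminf_{n\to\infty}n\,\Delta^*_{N,N}(n)
\]
are at least $N^3\exp(-c_0\sqrt{\ln N})$. The corresponding upper limits are $O(N^3)$.
\end{theorem}

\begin{IEEEproof}
The upper limits come from Theorem~\ref{thm:mwf1}. For the lower limits, use steps (1)--(3) of Lemma~\ref{lem:base} with $\nu=\lceil\sqrt{\ln N}\rceil+2$ and $f=2e$, where $e$ is the largest integer with $2q_{2e}\le N$. By (\ref{eq:level}), the indices of level $e$ form a system with $d=q_{2e}$, some finite $\Gamma$, and
\begin{align*}
m&=q_e^2-q_{e-1}^2\ge\frac{q_e^2}{e+\nu},\\
r&\ge\frac12\binom{e+\nu-3}{\nu-3}\ge\frac{q_e}{(e+\nu)^2}.
\end{align*}
From $q_e=\prod_{i=1}^{\nu-1}(1+e/i)$ we get
\[
N<2q_{2e+2}\le3^\nu q_e,\qquad(1+e/\nu)^{\nu-1}\le q_e\le N.
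\]
Hence
\[
mr\ge\Bigl(\frac{N}{3^\nu\,\nu\,N^{1/(\nu-1)}}\Bigr)^3=N^3\exp\bigl(-O(\sqrt{\ln N})\bigr).
\]
Now apply Theorem~\ref{thm:lower} with $b=2$.
\end{IEEEproof}

\section{Conclusion}

We have determined the first-order cost of learning to water-fill over an unknown MIMO fading channel with $M\le N^{1-\eps}$. Each of the roughly $N^2$ parameters of the covariance costs $\frac M2\ln n$ nats, and a regularized form of water-filling on past samples attains this cost. For square arrays, both the regret and the training length grow with exponent three in the number of antennas.

Some questions remain open. When $M$ is proportional to $N$, our bounds differ by a factor $\exp(O(\sqrt{\ln N}))$; a system with $r=\Omega(d)$ and $m=\Omega(d^2)$ would remove it. The constant in the gap after training is known only to within a factor of two. Finally, the hard fading laws are algebraic, and the constants $N_0$ and $C$ that we obtain are large. The results do not rule out faster learning under a particular physical model. They do show that any such guarantee must use more about the fading than bounded gains and independence over time.

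\end{document}
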